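# Attributed Dynamic Network Embedding with Optimal Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic network embedding supports comparisons across time if a latent position is sent to the same place whenever it is occupied. We determine how long this can be sustained. Consider networks with $n$ nodes and degrees of order $n\rho$, in which most nodes keep their position through any $L$ consecutive snapshots. We prove that, in the worst case, every embedding drifts at speed $v=L^{-3/2}(n\rho\log n)^{-1/2}$ per snapshot, whatever its dimension. Without attributes the error grows linearly, and stability is lost after about $1/v$ snapshots. Over long horizons, attributes of strength $\lambda$ stop the drift at $(v\log n/(n\lambda^2))^{1/3}$. A polynomial-time embedding matches the lower bound up to a constant factor at every polynomial horizon.

## 1 Introduction

Unfolded adjacency spectral embedding (UASE) [Jones and Rubin-Delanchy, 2021] represents all snapshots of a dynamic network in one space. Gallagher et al. [2021] proved that it is stable, in the sense that node/time pairs with equal rows in the mean adjacency matrices receive asymptotically equal embeddings.

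Ceccherini et al. [2025] introduced an attributed version, AUASE, and formulated a more demanding property. They ask that pairs with the same *latent position* receive the same embedding. Their Lemma 1 asserts this with an error that does not deteriorate with the number of snapshots $T$. Its proof passes from equal positions to equal rows. That step is valid within a snapshot, but it can fail across time once other nodes move. The stronger property is nevertheless the one needed to carry a classifier of latent behaviour forward in time, so we ask how far any method can deliver it.

Some restriction is needed, because a simultaneous rotation of all latent positions leaves a dot product graph unchanged [Dalla Riva, 2026]. Matias and Miele [2017] discuss the analogous label switching in block models. The natural remedy is to suppose that most nodes stay where they are, and Zheng [2025] shows how to align two networks on an unknown set of such nodes.

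We show that this remedy works for a limited time, and we find the limit. The best attainable stability error has order
$$
\min\Big\{1,\ \sqrt{\tfrac{\log n}{n\rho}}+vH\Big\},\qquad v=\frac{1}{L^{3/2}\sqrt{n\rho\log n}},
$$
where $H\le T$ is the time the attributes need to reveal a drift. To our knowledge, this is the first minimax rate for the loss of stability caused by the movement of a few nodes.

The speed $v$ has a simple explanation. Over $L$ snapshots, a resting node can be located to within $(n\rho L)^{-1/2}$. Small jumps by a minority of nodes can then imitate a common rotation by $(n\rho L\log n)^{-1/2}$. We prove that this can be repeated, in the same direction, in every window. The errors therefore add up linearly.

The gain of $\sqrt{\log n}$ comes from estimation under mean-shift contamination [Cai and Jin, 2010, Kotekal and Gao, 2024]. From that work we borrow deconvolution for the upper bound and the matching of low Fourier coefficients for the lower bound. Here these ideas must handle whole trajectories, observed through edges that couple the nodes and whose variances are unknown.

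## 2 Theory & Methods

At each time $t\in[T]$ we observe an adjacency matrix $\mathbf A^{(t)}\in\{0,1\}^{n\times n}$ and attribute vectors $\mathbf C_i^{(t)}\in\mathbb R^p$, $i\in[n]$. An embedding assigns a point $\hat Y_i^{(t)}$ to each node/time pair. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathrm i$ for the imaginary unit.

### 2.1 Drift-Corrected Spectral Embedding

The procedure averages snapshots within short *blocks*, aligns neighbouring blocks, and uses the attributes to restart the alignment once per *epoch*. Its inputs $d,\rho,\kappa,L,H$ are specified in Sections 2.2 and 2.3.

Choose $\mathcal V\subset[n]$ by independent fair coin flips. Let $\hat U^{(s)}\in\mathbb R^{n\times d}$ contain orthonormal eigenvectors for the $d$ eigenvalues of $\mathbf A^{(s)}$ of largest modulus. Let $w_j^{(s)}$ be the projection of row $j$ of $\sqrt n\,\hat U^{(s)}$ onto the ball of radius $\kappa^{-1/2}$. Let $\hat P^{(s)}$ be $\mathbf A^{(s)}\hat U^{(s)}\hat U^{(s)\top}$ with its entries clipped to $[0,\rho]$. For a set of times $J$ and a time $s\notin J$, define
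$$
S_i(J,s)=\frac1{n\rho|J|}\sum_{t\in J}\sum_{j\notin\mathcal V}\mathbf A_{ij}^{(t)}w_j^{(s)}.
$$

Put $m=\lfloor L/4\rfloor-1$, and divide $[T]$ into consecutive blocks with lengths between $m+1$ and $2m+2$. For block $b$, let $J_b$ be its first $m$ times and $s_b$ its last time, and set $\bar S_i^b=S_i(J_b,s_b)$. For each $t$, set $S_i^{(t)}=S_i(\{t\},s)$, where $s$ is another fixed time in the same block.

To align blocks $b$ and $b+1$, draw independent vectors $u_i$ uniformly from $[-\Omega,\Omega]^d$, where
$$
\Omega=\frac{\kappa^3}{30\sqrt d}\sqrt{n\rho m\log n}.
$$
For a $d\times d$ matrix $M$, let
$$
a_{ijt}=\frac{u_i^\top w_j^{(s_b)}}{n\rho m}\quad(t\in J_b),\qquad
a_{ijt}=-\frac{u_i^\top Mw_j^{(s_{b+1})}}{n\rho m}\quad(t\in J_{b+1}),
$$
and define the score
$$
\hat\phi_i^b(M)=\prod_{t\in J_b\cup J_{b+1}}\ \prod_{j\notin\mathcal V}
\frac{1+\mathrm i\,a_{ijt}\mathbf A_{ij}^{(t)}}{\{1+(a_{ijt}\hat P_{ij}^{(t)})^2\}^{1/2}}.
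$$
Let $\mathcal M$ be the set of matrices with norm at most $6\kappa^{-5/2}$ and entries in $(n\Omega)^{-1}\mathbb Z$.

**Algorithm 1** (Drift-corrected spectral embedding).

1. For each block $b$ except the last, let $\hat M_b$ maximise $\sum_{i\in\mathcal V}\operatorname{Re}\hat\phi_i^b(M)$ over $\mathcal M$.
2. For each $t$, in block $b$ say, let $\hat N_t$ minimise $\sum_{i=1}^n\|NS_i^{(t)}-\bar S_i^b\|$ over $d\times d$ matrices $N$.
3. Divide $[T]$ into consecutive epochs with lengths between $\lceil H\rceil$ and $2\lceil H\rceil$. If $t$ lies in block $b$ and its epoch starts in block $b_0$, set
$$X_i^{(t)}=\hat M_{b_0}\cdots\hat M_{b-1}\hat N_tS_i^{(t)}.$$
4. If $H=T$, return $\hat Y_i^{(t)}=X_i^{(t)}$.
5. Otherwise, in each epoch $E$, regress $\mathbf C_i^{(t)}$ on $X_i^{(t)}$ by least squares to obtain $\hat\Lambda_E\in\mathbb R^{p\times d}$. For $t\in E$, return
$$\hat Y_i^{(t)}=\hat\Lambda_{E_1}^{+}\hat\Lambda_EX_i^{(t)},$$
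where $E_1$ is the first epoch and $+$ denotes the pseudoinverse.

### 2.2 Attributed Dynamic Network Model

We use the model of Ceccherini et al. [2025] with a bilinear kernel and linear attribute means. We omit their known scaling of the attributes by $\rho^{1/2}$.

**Definition 1** (Attributed dynamic dot product model). Let $\mathcal Z$ be a subset of the unit ball of $\mathbb R^d$. Let $B$ be symmetric with $x^\top By\in[0,1]$ for $x,y\in\mathcal Z$, and let $\Lambda\in\mathbb R^{p\times d}$. Given positions $Z_i^{(t)}\in\mathcal Z$, put $P_{ij}^{(t)}=\rho Z_i^{(t)\top}BZ_j^{(t)}$ and
$$
\mathbf A_{ij}^{(t)}\sim\text{Bernoulli}(P_{ij}^{(t)})\quad(i<j),\qquad
\mathbf C_i^{(t)}=\Lambda Z_i^{(t)}+\xi_i^{(t)}.
$$
The graphs are undirected and have no loops. The noise vectors are centred and identically distributed. All edges and noise coordinates are independent.

### 2.3 Theoretical Results

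Fix $p\ge d\ge3$, $0<\kappa\le1/(8d)$ and $\tau\ge1$, and put $\gamma=\kappa/30$. The parameters $\rho,L,T,\lambda$ may vary with $n$. An instance of the model is *admissible* if it satisfies the following assumptions.

**Assumption 1** (Non-degeneracy). The singular values of $B$ lie in $[\kappa,1]$, and $n^{-1}\sum_iZ_i^{(t)}Z_i^{(t)\top}\succeq\kappa I$ for every $t$.

**Assumption 2** (Persistence). In any $L$ consecutive snapshots, all but at most $\gamma n$ nodes have a constant position.

**Assumption 3** (Attribute strength). $\sigma_d(\Lambda)\ge\lambda$, where $\lambda\in[0,1]$.

**Assumption 4** (Sparsity and horizon). $\rho\le1$, $n\rho/\log n\to\infty$ and $8\le L\le T\le n^\tau$.

**Assumption 5** (Subexponential tails). Each noise coordinate satisfies $\mathbb P(|\xi|>x)\le e^{-x/2}$.

Assumption 2 allows the moving nodes to go anywhere, and their identities are unknown. Over a long horizon, every node may move many times. The case $\lambda=0$ includes uninformative attributes. Assumption 5 holds for standard Gaussian noise. We do not require the unfolded mean matrix to have bounded rank.

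Define
$$
\eta=\sqrt{\frac{\log n}{n\rho}},\qquad v=\frac1{L^{3/2}\sqrt{n\rho\log n}},\qquad h_0=(n\lambda^2v^2)^{-1/3},
$$
$$
H=\min\big\{T,\ h_0\log^{1/3}(e+T/h_0)\big\},\qquad \delta=\eta+vH,
$$
with $H=T$ when $\lambda=0$. Throughout, $c$ and $C$ are positive constants depending only on $d,p,\kappa,\tau$ and the error probability $\epsilon\in(0,1)$, and $n$ is sufficiently large.

**Theorem 1** (Uniform consistency). *There are $c,C$ such that, if $\delta\le c$, the following holds on every admissible instance with probability at least $1-\epsilon$. There is a single matrix $W$, with $\|W\|,\|W^{-1}\|\le C$, for which the output of Algorithm 1 satisfies*
$$
\max_{i\in[n],\,t\in[T]}\|\hat Y_i^{(t)}-WZ_i^{(t)}\|\le C\delta.
$$

### 2.4 Stability Properties

Ceccherini et al. [2025] call two node/time pairs exchangeable if they have the same attribute laws and the same edge law against every point of $\mathcal Z$. Under Assumption 1, this means that their latent positions are equal.

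A constant embedding maps exchangeable pairs together, so a lower bound must also ask that different positions be kept apart. The following requirement does not depend on scale or dimension.

**Definition 2** ($r$-stability). An embedding into a metric space is *$r$-stable* if
$$
\operatorname{dist}(\hat Y_i^{(s)},\hat Y_j^{(t)})<\operatorname{dist}(\hat Y_{i'}^{(s')},\hat Y_{j'}^{(t')})
$$
whenever $Z_i^{(s)}=Z_j^{(t)}$ and $\|Z_{i'}^{(s')}-Z_{j'}^{(t')}\|\ge r$.

By the triangle inequality, the embedding in Theorem 1 is $5C^2\delta$-stable. Our main result is that no procedure improves on this.

**Theorem 2** (Unavoidable drift). *There is $c$ such that every embedding procedure fails to be $c\min\{1,\delta\}$-stable, with probability at least $1-\epsilon$, on some admissible instance. The procedure may be randomised, may use all snapshots at once, and may know everything except the latent positions.*

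Let $r^*$ be the infimum of those $r$ for which some procedure is $r$-stable with probability at least $2/3$ on every admissible instance.

**Corollary 1** (Minimax stability). *We have $r^*\asymp\min\{1,\delta\}$. In particular:*

1. *If $\lambda=0$, then $r^*=O(\eta)$ if and only if $T=O(L^{3/2}\log n)$, and $r^*\to0$ if and only if $T=o(L^{3/2}\sqrt{n\rho\log n})$.*
2. *If $T\ge n/v$, then*
$$
r^*\asymp\min\Big\{1,\ \eta+\Big(\frac{v\log n}{n\lambda^2}\Big)^{1/3}\Big\}.
$$
*In this case $r^*=O(\eta)$ if and only if $\lambda^2\gtrsim\rho/(L^{3/2}\log n)$.*

For example, take $\rho=1$, bounded $L$ and $T\ge n/v$. Then $r^*\to0$ exactly when $\lambda\gg n^{-3/4}\log^{1/4}n$. Attributes with $\|\Lambda\|\ll n^{-1/2}$ and Gaussian noise cannot be distinguished from pure noise in any one snapshot, yet they can stabilise the entire sequence.

The same rates hold under a limit on movement per step.

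**Corollary 2** (Few moves per step). *Let $\log n\le k\le\gamma n/8$ be an integer and put $L=\lfloor\gamma n/k\rfloor$. Both theorems remain true if Assumption 2 is replaced by the requirement that at most $k$ nodes move between consecutive snapshots. For $\lambda=0$, we then have $r^*\to0$ if and only if $T=o(n^2\sqrt{\rho\log n}/k^{3/2})$.*

### 2.5 Parameter Selection

The block length is chosen so that two neighbouring blocks span at most $L$ snapshots.

An epoch of length $h$ accumulates drift $vh$. The attribute regressions have uniform error of order $\{\log(2T/h)/(n\lambda^2h)\}^{1/2}$. The choice of $H$ balances these terms. This is the balance behind the uniform rate for Lipschitz regression [Stone, 1982], with $v$ in the role of the Lipschitz constant, although no smoothness in time has been assumed.

## 3 Comparisons and Examples

### 3.1 Method Comparison

- **UASE and AUASE.** Stability for pairs with equal mean rows is unaffected by our results. Theorem 2 concerns equal latent positions. It applies to both methods, and also to neural embeddings.
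- **Pairwise alignment.** Zheng [2025] gives error bounds for two networks that share unshifted nodes. Chaining alignments of accuracy $\eta$, about $L$ snapshots apart, guarantees drift of order $T\eta/L$. The optimal drift $vT$ is smaller by a factor of $\sqrt L\log n$.
- **Structured dynamics.** Dalla Riva [2026] studies rotational ambiguity, anchor nodes and Cramér–Rao bounds when positions obey a differential equation. Our trajectories obey no equation, and no node need stay fixed.
- **Single graphs.** The term $\eta$ is the familiar cost of uniform estimation from one snapshot; see Yan and Levin [2023] for lower bounds. The new term is $vH$.

### 3.2 Implementation and Efficiency

For fixed $d$ and $\tau$, the grid $\mathcal M$ has polynomial size. The remaining steps are eigendecompositions and convex regressions. Algorithm 1 therefore runs in polynomial time. Its purpose is to show that the lower bound is attained, and we do not claim that the grid search is practical.

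### 3.3 Low-Rank Example

The trajectories used for Theorem 2 need not have bounded unfolded rank. Imposing bounded rank still does not give stability at all horizons.

**Proposition 1.** *Let $d=3$ and $\lambda=0$, and fix an integer $g\ge3/\gamma$. Suppose that Assumption 4 holds, $4g$ divides $n$, $gL$ divides $T$, and $T/(n^2\rho L^2)\to\infty$. There are two admissible instances, on a latent space of diameter one, with these properties.*

1. *In both, $(P^{(1)}\mid\cdots\mid P^{(T)})$ has rank $2g+1$, and its non-zero singular values have order $T^{1/2}\rho n$.*
2. *Every procedure fails to be $1$-stable with probability at least $1/2-o(1)$ on one of them.*

These instances also satisfy Assumptions 1–5 of Ceccherini et al. [2025], for any fixed attribute weight $\alpha<1$.

## 4 Conclusion

When nodes move only occasionally, stability across time has an exact worst-case cost. Embeddings drift at speed $L^{-3/2}(n\rho\log n)^{-1/2}$ until the attributes reveal the drift, and Algorithm 1 attains this limit.

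Our lower bound uses a latent space with a continuous symmetry, so particular submodels, such as block models, may be easier. The algorithm takes $d,\rho,\kappa,L$ and $\lambda$ as known. Adaptation to these parameters, a practical replacement for the grid search, and the sharp rate under bounded unfolded rank are not addressed here.

## References

T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 2010.

E. Ceccherini, I. Gallagher, A. Jones and D. Lawson. Unsupervised attributed dynamic network embedding with stability guarantees. *UAI*, 2025. arXiv:2503.02859.

G. V. Dalla Riva. Random dot product graphs as dynamical systems: limitations and opportunities. arXiv:2603.05703, 2026.

I. Gallagher, A. Jones and P. Rubin-Delanchy. Spectral embedding for dynamic networks with stability guarantees. *NeurIPS*, 2021.

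A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. Preprint, 2021.

S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.

J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

C. Matias and V. Miele. Statistical clustering of temporal networks through a dynamic stochastic block model. *Journal of the Royal Statistical Society B*, 2017.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 1982.

H. Yan and K. Levin. Minimax rates for latent position estimation in the generalized random dot product graph. Preprint, 2023.

R. Zheng. Detection and estimation of vertex-wise latent position shifts across networks. arXiv:2502.01947, 2025.

# Supplementary Material

## A Proof of Theorem 1

Note that $m\ge L/12$. A node *rests* on a set of times if its position is constant there. We then write that position as $Z_i$. Define
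$$
G(J,s)=\frac1{n|J|}\sum_{t\in J}\sum_{j\notin\mathcal V}w_j^{(s)}Z_j^{(t)\top}B.
$$
Write $G_b$ and $G^{(t)}$ for the matrices corresponding to $\bar S_i^b$ and $S_i^{(t)}$.

Let $\mu_i(J,s)=\mathbb E[S_i(J,s)\mid\mathcal V,\mathbf A^{(s)}]$. If $i\in\mathcal V$ rests on $J$, then
$$
\mu_i(J,s)=G(J,s)Z_i. \tag{1}
$$
This holds however the other nodes move. For a resting node outside $\mathcal V$, the missing loop changes (1) by at most $\kappa^{-1/2}/n$.

**Proposition 2.** *With probability $1-o(1)$, the following hold for all $t$ and all pairs $(J,s)$ used by the algorithm.*

1. *The matrices $n^{-1}\sum_{i\in\mathcal V}Z_i^{(t)}Z_i^{(t)\top}$ and $n^{-1}\sum_{i\notin\mathcal V}Z_i^{(t)}Z_i^{(t)\top}$ are both $\succeq(\kappa/3)I$.*
2. *Every row of $\hat P^{(t)}-P^{(t)}$ has norm at most $C\sqrt{\log n}$.*
3. *The singular values of $G(J,s)$ lie in $[\kappa^2/5,\kappa^{-1/2}]$.*
4. *$\|S_i(J,s)-G(J,s)Z_i\|\le C\eta$ for every $i$ resting on $J$.*

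*Proof.* All union bounds are over polynomially many events. Part 1 follows from Hoeffding's inequality for the coin flips and Assumption 1.

Theorem 5.2 of Lei and Rinaldo [2015] states that, for independent edges with probabilities at most $\rho$, where $n\rho\ge\log n$, and for any $q>0$,
$$\|\mathbf A-\mathbb E\mathbf A\|\le C_q\sqrt{n\rho}$$
with probability at least $1-n^{-q}$. The diagonal of $P^{(t)}$ adds at most $\rho$. We may therefore assume $\|\mathbf A^{(t)}-P^{(t)}\|\le C\sqrt{n\rho}$ for all $t$.

Suppress the time index. Let $Z$ have rows $Z_i^\top$, and put $\Delta=Z^\top Z/n$ and $U=n^{-1/2}Z\Delta^{-1/2}$. Since $P$ has rank $d$ and $\sigma_d(P)\ge\kappa^2n\rho$, the Davis–Kahan theorem gives an orthogonal matrix $O$ with
$$
\|\hat U\hat U^\top-UU^\top\|+\|\hat U-UO\|_F\le C(n\rho)^{-1/2}. \tag{2}
$$

For part 2, write
$$
\mathbf A_i\hat U\hat U^\top-P_i=\mathbf A_i(\hat U\hat U^\top-UU^\top)+(\mathbf A_i-P_i)UU^\top.
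$$
We have $\|\mathbf A_i\|\le\|P_i\|+\|\mathbf A-P\|\le C\sqrt{n\rho}$, so the first term has norm at most $C$. The columns of $U$ are unit vectors, so Hoeffding's inequality bounds the second by $C\sqrt{\log n}$. Clipping only reduces the error.

For part 3, work at time $s$. Row $j$ of $\sqrt n\,UO$ is $O^\top\Delta^{-1/2}Z_j^{(s)}$, which has norm at most $\kappa^{-1/2}$. Projection onto a ball is non-expansive, so (2) and the Cauchy–Schwarz inequality give
$$
G(J,s)=O^\top\Delta^{-1/2}FB+o(1),\qquad
F=\frac1{n|J|}\sum_{t\in J}\sum_{j\notin\mathcal V}Z_j^{(s)}Z_j^{(t)\top}.
$$
Part 1 and persistence give $\sigma_d(F)\ge\kappa/3-2\gamma=4\kappa/15$. Since $\Delta\preceq I$, the lower bound follows. The upper bound follows from $\|w_j^{(s)}\|\le\kappa^{-1/2}$.

For part 4, condition on $\mathcal V$ and $\mathbf A^{(s)}$. Each coordinate of $S_i(J,s)$ is a sum of independent terms bounded by $C/(n\rho)$, with total variance at most $C/(n\rho)$. Apply Bernstein's inequality and (1). ∎

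**Proposition 3.** *With probability $1-o(1)$, $\|\hat M_bG_{b+1}-G_b\|\le C/\Omega$ for every $b$.*

*Proof.* Condition on $\mathcal V$, $\mathbf A^{(s_b)}$ and $\mathbf A^{(s_{b+1})}$, and fix $M\in\mathcal M$. Let $\chi_i$ be the product of the numerators in $\hat\phi_i^b(M)$. Let $\phi_i$ be the score with $P$ in place of $\hat P$. The variables $\phi_i$, $i\in\mathcal V$, are independent, since they use different edges and different $u_i$.

Each product has at most $2nm$ factors. The choice of $\Omega$ gives
$$
|a_{ijt}|\le\bar a:=\frac15\sqrt{\frac{\log n}{n\rho m}}=o(1),\qquad
\rho\sum_{j,t}a_{ijt}^2\le\frac{\log n}{10}.
$$

We first compute the mean. Put $e_i(M)=\mu_i(J_b,s_b)-M\mu_i(J_{b+1},s_{b+1})$, so that $\sum_{j,t}a_{ijt}P_{ij}^{(t)}=u_i^\top e_i(M)$. Then
$$
\mathbb E[\phi_i\mid u_i]=\exp\Big(\mathrm i\sum_{j,t}\arctan(a_{ijt}P_{ij}^{(t)})\Big)=\exp\big(\mathrm i\,u_i^\top e_i(M)\big)+o(1),
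$$
because $|\arctan x-x|\le|x|^3$ and $2nm(\bar a\rho)^3\le n^{-1/2}\log^{3/2}n$. Averaging over $u_i$ gives
$$
\mathbb E\phi_i=\mathcal K(\Omega e_i(M))+o(1),\qquad \mathcal K(x)=\prod_{l=1}^d\frac{\sin x_l}{x_l}.
$$
This holds for moving nodes as well as resting ones.

For fixed $q\ge2$ and large $n$, we have $(1+a_{ijt}^2)^{q/2}-1\le qa_{ijt}^2$. Hence
$$
\mathbb E|\phi_i|^q\le\mathbb E|\chi_i|^q\le n^{q/10}.
$$
The Marcinkiewicz–Zygmund inequality gives $\mathbb E|\sum_{i\in\mathcal V}(\phi_i-\mathbb E\phi_i)|^q\le C_qn^{3q/5}$. Take $q$ large, and apply Markov's inequality with a union bound over $b$, $M$ and $i$. With probability $1-o(1)$, for all $b$ and $M$,
$$
\Big|\sum_{i\in\mathcal V}(\phi_i-\mathbb E\phi_i)\Big|\le n^{4/5},\qquad \max_{i\in\mathcal V}|\chi_i|\le n^{1/5}.
$$

Intersect this event with that of Proposition 2. Part 2 of that proposition gives
$$
|\log(\hat\phi_i^b/\phi_i)|\le\bar a^2\rho\sum_{j,t}|\hat P_{ij}^{(t)}-P_{ij}^{(t)}|\le Cn^{-1/2}\log^{3/2}n.
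$$
Thus $\hat\phi_i^b-\phi_i=o(1)$ uniformly. It follows that $\hat M_b$ minimises, up to $o(1)$,
$$
Q(M)=\frac1n\sum_{i\in\mathcal V}\{1-\mathcal K(\Omega e_i(M))\}.
$$

If $i\in\mathcal V$ rests on both blocks, then $e_i(M)=(G_b-MG_{b+1})Z_i$ by (1). Since $\|G_bG_{b+1}^{-1}\|\le5\kappa^{-5/2}$, rounding this matrix gives an element of $\mathcal M$ with $Q\le2\gamma+o(1)$. Therefore $Q(\hat M_b)\le3\gamma$.

We have $\mathcal K\le1$, and $\mathcal K(x)\le1/2$ when $\|x\|_\infty\ge2$. So at most $6\gamma n$ nodes of $\mathcal V$ have $\|e_i(\hat M_b)\|_\infty\ge2/\Omega$. Discard these nodes and the moving nodes. Over the remainder,
$$
\frac1n\sum Z_iZ_i^\top\succeq(\kappa/3-7\gamma)I=(\kappa/10)I.
$$
Consequently $(\kappa/10)\|G_b-\hat M_bG_{b+1}\|^2\le4d/\Omega^2$. ∎

**Proposition 4.** *On the event of Proposition 2, $\|\hat N_tS_i^{(t)}-G_bZ_i^{(t)}\|\le C\eta$ for all $i$, all blocks $b$ and all $t$ in block $b$.*

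*Proof.* Every node rests on $\{t\}$, so $S_i^{(t)}=G^{(t)}Z_i^{(t)}+O(\eta)$ for all $i$. Put $N^*=G_b(G^{(t)})^{-1}$ and $D=(\hat N_t-N^*)G^{(t)}$. Nodes resting on the block have residual $O(\eta)$ at $N^*$. Comparing the objective at $\hat N_t$ and $N^*$ by the triangle inequality gives
$$
0\ge\sum_{i\text{ resting}}\|DZ_i^{(t)}\|-\sum_{i\text{ moving}}\|DZ_i^{(t)}\|-Cn\eta(1+\|D\|).
$$
If $x$ is a leading right singular vector of $D$, then $\|Dz\|\ge\|D\|(x^\top z)^2$ whenever $\|z\|\le1$. The difference of the two sums is therefore at least $n(\kappa-2\gamma)\|D\|$. Since $\eta\to0$, we obtain $\|D\|\le C\eta$, which proves the claim. ∎

**Proof of Theorem 1.** Work on the events above, and put $h=\lceil H\rceil$. Proposition 3 lets us write
$$\hat M_b=G_b(I+D_b)G_{b+1}^{-1},\qquad \|D_b\|\le C/\Omega.$$
The product in step 3 telescopes and has at most $1+2h/m$ such factors. Moreover, $(1+2h/m)/\Omega\le C\delta$. Let $G_E$ be the matrix of the block in which epoch $E$ starts. Proposition 4 gives
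$$
X_i^{(t)}=G_EZ_i^{(t)}+O(\delta)\qquad(t\in E). \tag{3}
$$
If $H=T$, take $W=G_1$.

Suppose $H<T$, so that $\lambda>0$ and $h\ge H\ge h_0$. Write $\operatorname{av}_E$ for the average over $i\in[n]$ and $t\in E$. For small $\delta$, (3) and Assumption 1 give $\Sigma_E:=\operatorname{av}_EXX^\top\succeq cI$. Hence $\hat\Lambda_E=\Lambda F_E+\Xi_E$, where
$$
F_E=(\operatorname{av}_EZX^\top)\Sigma_E^{-1}=G_E^{-1}+O(\delta),\qquad
\Xi_E=(\operatorname{av}_E\xi X^\top)\Sigma_E^{-1}.
$$

The vectors $X_i^{(t)}$ are bounded and independent of the attribute noise. By Bernstein's inequality, an entry of $\operatorname{av}_E\xi X^\top$ exceeds $x\le1$ in modulus with probability at most $2e^{-cnhx^2}$. There are at most $T/h$ epochs. So, with probability at least $1-\epsilon/2$,
$$
\max_E\frac{\|\Xi_E\|}{\lambda}\le C\sqrt{\frac{\log(2T/h)}{n\lambda^2h}}
\le Cv\sqrt{\frac{h_0^3\log(e+T/h_0)}{h}}\le CvH.
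$$

For small $\delta$, it follows that $\sigma_d(\hat\Lambda_{E_1})\ge c\lambda$. Hence $\hat\Lambda_{E_1}^+\Xi_E=O(\delta)$ for every $E$. Set $W=\hat\Lambda_{E_1}^+\Lambda$. Then $WF_{E_1}=I+O(\delta)$, so $W$ and $W^{-1}$ are bounded. Finally,
$$
\hat Y_i^{(t)}=(WF_E+\hat\Lambda_{E_1}^+\Xi_E)X_i^{(t)}=WZ_i^{(t)}+O(\delta).\qquad∎
$$

## B Proof of Theorem 2

Take $B=I$, $\Lambda=\lambda(I_d,0)^\top$, standard Gaussian noise, and
$$
\mathcal Z=\{(2^{-1/2},y/2):y\in\mathbb R^{d-1},\ \|y\|=1\}.
$$
Inner products on $\mathcal Z$ lie in $[1/4,3/4]$. The uniform law on $\mathcal Z$ has second moment matrix $\succeq2\kappa I$. Let $R_\theta$ rotate the last two coordinates by $\theta$, and let $z_*=(2^{-1/2},0,\ldots,0,1/2)$.

Set
$$
\beta=\tfrac14\gamma e^{-\tau-2},\qquad D=\lceil L/\beta\rceil,\qquad\Gamma=2Dn\rho,
$$
$$
\nu=\big\lceil(2\tau+3)\sqrt{\Gamma\log n}\big\rceil,\qquad x_0=\frac{\beta}{12\nu L}.
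$$
Then $cv\le x_0\le v$.

**Proposition 5.** *There are probability measures $q_x$, $|x|\le x_0$, on $\mathbb R/2\pi\mathbb Z$ such that $q_x(\{x\})\ge1-\beta/L$, and $\int e^{\mathrm il\theta}\,dq_x(\theta)$ does not depend on $x$ for integers $|l|\le\nu$.*

*Proof.* Densities and norms refer to the normalised Lebesgue measure $d\theta$. Let $\mathcal F_N$ be the Fejér kernel, which is a probability density with Fourier coefficients $(1-|l|/N)_+$.

The de la Vallée Poussin kernel $V=2\mathcal F_{2\nu}-\mathcal F_\nu$ has coefficients equal to one for $|l|\le\nu$. Its degree is less than $2\nu$, and $\|V\|_1\le3$. Bernstein's inequality for trigonometric polynomials gives $\|V'\|_1\le6\nu$.

Let $\Phi(\theta)=\int_{-x_0}^{x_0}|V'(\theta-y)|\,dy$. Then $|V(\theta)-V(\theta-x)|\le\Phi(\theta)$ and $\|\Phi\|_1\le12\nu x_0=\beta/L$. With $\delta_x$ denoting a point mass, define
$$
q_x=\frac{\delta_x+\{\Phi(\theta)+V(\theta)-V(\theta-x)\}\,d\theta}{1+\|\Phi\|_1}.
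$$
This is a probability measure with the required atom. At frequencies $|l|\le\nu$, the contributions of $\delta_x$ and $V(\theta-x)$ cancel. ∎

We now construct random trajectories from three deterministic inputs: a frame $\psi:[T]\to\mathbb R$, numbers $x_2,\ldots,x_T\in[-x_0,x_0]$, and a set of *marker times*. All random choices below are independent.

Give each node a uniform phase in $[D]$. The node is *reset* at time 1 and at all times congruent to its phase modulo $D$. At a reset, draw $\tilde Z_i^{(t)}$ uniformly from $\mathcal Z$. At other times, set
$$
\tilde Z_i^{(t)}=R_{\zeta_{it}}\tilde Z_i^{(t-1)},\qquad \zeta_{it}\sim q_{x_t}.
$$
As the only exception, node 1 is reset to $z_*$ at every marker time. The latent positions are
$$
Z_i^{(t)}=R_{\psi(t)}\tilde Z_i^{(t)}.
$$
Let $\mathbb P_\psi$ be the law of the data when $x_t=\psi(t-1)-\psi(t)$. Let $\mathbb Q_\psi$ be its law when all $x_t=0$. From now on, assume $|\psi(t)-\psi(t-1)|\le x_0$.

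**Proposition 6.** *The trajectories defining $\mathbb P_\psi$ are admissible with probability $1-o(1)$, uniformly in $\psi$ and the markers. The same holds under the restriction of Corollary 2.*

*Proof.* A node $i\ne1$ stays in place at time $t$ unless it is reset or $\zeta_{it}\ne x_t$. It therefore moves with probability at most $1/D+\beta/L\le2\beta/L$. Its probability of moving in a given window is at most $2\beta\le\gamma/2$. Nodes are independent, so Hoeffding's inequality and a union bound give Assumption 2.

At each time, $Z_2^{(t)},\ldots,Z_n^{(t)}$ are independent and uniform on $\mathcal Z$. Hoeffding's inequality also gives Assumption 1.

In the setting of Corollary 2, the expected number of nodes $i\ne1$ moving at one step is at most $2\beta n/L\le e^{-\tau-2}k$. The probability that at least $k$ of them move is at most $(e^{-\tau-2}k)^k/k!\le n^{-\tau-1}$. Take a union bound over time. ∎

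**Proposition 7.** *$\operatorname{TV}(\mathbb P_\psi,\mathbb Q_\psi)=o(1)$, uniformly in $\psi$ and the markers.*

*Proof.* Replace the laws $q_{x_t}$ by $q_0$ one pair $(i,t)$ at a time. It suffices to bound each of these at most $nT$ changes, conditionally on the phases, the reset positions and all other increments. The intermediate laws need not be admissible.

Let $f_\zeta$ be the conditional density of the data as a function of the remaining increment $\zeta$. The rotations commute, so $\zeta$ rotates node $i$ until its next reset and changes nothing else. This affects at most $D$ snapshots.

Each affected edge probability has the form
$$
P(\zeta)=\rho\{\alpha_0+\alpha_1\cos(\zeta-\alpha_2)\},\qquad|\alpha_1|\le1/4.
$$
The affected attribute means are also trigonometric in $\zeta$. Thus $f_\zeta$ extends, for each data value, to an entire $2\pi$-periodic function of $\zeta$.

For real $\zeta$ and $|y|\le1$, the number $z=P(\zeta+\mathrm iy)$ satisfies
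$$
\rho/10\le\operatorname{Re}z\le9/10,\qquad|\operatorname{Im}z|\le0.3\rho|y|.
$$
Here we used $(\cosh1-1)/4<0.15$ and $(\sinh1)/4<0.3$. Apply the inequality $|z|\le\operatorname{Re}z+(\operatorname{Im}z)^2/(2\operatorname{Re}z)$ to $z$ and to $1-z$. It gives
$$
|z|+|1-z|\le1+\rho y^2.
$$
A standard Gaussian density with complex mean $\mu$ has $L^1$ norm $\exp(\|\operatorname{Im}\mu\|^2/2)$, and here $\|\operatorname{Im}\mu\|\le|y|$. Multiplying over at most $nD$ edges and $D$ attribute vectors, we obtain
$$
\|f_{\zeta+\mathrm iy}\|_1\le e^{\Gamma y^2},
$$
where the norm is taken over the data.

Expand $f_\zeta=\sum_l\hat f_le^{\mathrm il\zeta}$. Shifting the contour in the integral for $\hat f_l$ gives $\|\hat f_l\|_1\le e^{\Gamma y^2-|l|y}$ for $0\le y\le1$. Take $y=\sqrt{\log n/\Gamma}$. Then
$$
\sum_{|l|>\nu}\|\hat f_l\|_1\le\frac{2n\,e^{-\nu y}}{y}\le2n^{-2\tau-2}\sqrt\Gamma.
$$
By Proposition 5, frequencies $|l|\le\nu$ contribute equally to the two mixtures. The last display therefore bounds the total variation of one change. Since $\Gamma\le Cn^{\tau+1}$ and $T\le n^\tau$, the sum over all changes is at most $Cn^{-(\tau+1)/2}$. ∎

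**Proof of Theorem 2.** We use Fano's inequality in the following form. For laws $\mathbb Q_0,\ldots,\mathbb Q_N$ with $N\ge2$, and any decision $\hat\jmath$,
$$
\frac1N\sum_{j=1}^N\mathbb Q_j(\hat\jmath=j)\le\frac{\max_j\operatorname{KL}(\mathbb Q_j\|\mathbb Q_0)+\log2}{\log N}. \tag{4}
$$
Since $\min\{1,\delta\}\le2\max\{\eta,\min(1,vH)\}$, we may treat the two terms separately.

*The snapshot term.* Fix a static configuration with second moment matrix $\succeq(3\kappa/2)I$, and let $\mathbb Q_0$ be its data law. In instance $j\in[n]$, displace node $j$ within $\mathcal Z$ by a distance $r=c_1\eta$, at time 2 only. These instances are admissible, including for Corollary 2.

The divergence between Bernoulli laws with means $P$ and $P'$ is at most $(P-P')^2/\{P'(1-P')\}$. Hence
$$
\operatorname{KL}(\mathbb Q_j\|\mathbb Q_0)\le16n\rho r^2+r^2/2\le17c_1^2\log n.
$$
An $r$-stable embedding identifies $j$ as the unique maximiser of $\operatorname{dist}(\hat Y_i^{(1)},\hat Y_i^{(2)})$. For small $c_1$, (4) shows that this has probability at most $\epsilon$ in some instance.

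*The drift term.* Put $H'=\min\{H,1/v\}$ and fix a small $c_2\le1/(8e)$. If $H'<2/c_2$, then $vH'\le C\eta$ and the snapshot term suffices. Otherwise, set
$$
h=\lfloor c_2H'\rfloor,\qquad N=\Big\lfloor\frac{T-1}{2h}\Big\rfloor\ge\frac{T}{8c_2H}.
$$
Use the markers $t_0=1$ and $t_j=1+(2j-1)h$ for $j\in[N]$. Define the frames
$$
\psi_0=0,\qquad\psi_j(t)=x_0(h-|t-t_j|)_+.
$$

Under frame $\psi_j$, node 1 occupies $z_*$ at every marker except $t_j$. At $t_j$, its distance from $z_*$ is
$$
\sin(x_0h/2)\ge r:=x_0h/4\ge c\min\{1,vH\}.
$$
An $r$-stable embedding therefore identifies $j$ as the unique maximiser over $l\in[N]$ of $\operatorname{dist}(\hat Y_1^{(t_0)},\hat Y_1^{(t_l)})$.

The positions $\tilde Z$ have the same distribution under $\mathbb Q_{\psi_j}$ and $\mathbb Q_{\psi_0}$. Given $\tilde Z$, so do the graphs, because rotations preserve inner products. Only the attribute means differ, each by at most $\lambda\psi_j(t)/2$. By convexity of the divergence,
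$$
\operatorname{KL}(\mathbb Q_{\psi_j}\|\mathbb Q_{\psi_0})\le\frac{n\lambda^2}{8}\sum_t\psi_j(t)^2\le n\lambda^2v^2h^3\le c_2^3\log(e+T/h_0).
$$

Write $y=T/h_0$, with $y=0$ if $\lambda=0$. We have $T/H\ge\max\{1,y/\log^{1/3}(e+y)\}$. Since $\log(e+y)\le2y$ for $y\ge1$, it follows that $y\le\sqrt2\,(T/H)^{3/2}$. Consequently,
$$
\log(e+y)\le2\log(eT/H)\le2\log N.
$$
By (4) and Proposition 7, the average probability of identifying $j$ under $\mathbb P_{\psi_j}$ is at most
$$
2c_2^3+\frac{\log2}{\log(1/(8c_2))}+o(1).
$$
This is below $\epsilon/2$ for small $c_2$. By Proposition 6, the trajectories are admissible with probability $1-o(1)$. Hence there is an admissible trajectory on which the procedure is $r$-stable with probability at most $\epsilon$. ∎

**Proof of Corollaries 1 and 2.** Every embedding is vacuously $3$-stable, which covers the upper bound when $\delta>c$. The two theorems then give $r^*\asymp\min\{1,\delta\}$. Part 1 of Corollary 1 follows from $H=T$ and $\eta/v=L^{3/2}\log n$.

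For part 2, note that $vh_0=(v/(n\lambda^2))^{1/3}$. If $vh_0\ge1$, both expressions for the rate have order one. Otherwise $n\le T/h_0\le n^{\tau+1}$, so $H\asymp h_0\log^{1/3}n$. Comparing the resulting term with $\eta$ gives the condition on $\lambda$.

The restriction in Corollary 2 implies Assumption 2, so Theorem 1 applies. Both lower-bound constructions were checked above under that restriction. Substituting $L\asymp n/k$ gives the horizon. ∎

## C Details of the Example of Section 3.3

Use $\mathcal Z$, $B$ and the noise of Appendix B, with $d=3$ and $\Lambda=0$. Positions are described by angles, and
$$P_{ij}^{(t)}=\rho\big\{\tfrac12+\tfrac14\cos(\theta_i^{(t)}-\theta_j^{(t)})\big\}.$$
Divide the nodes equally among the types $(a,l)\in[g]\times\{0,1,2,3\}$, and call $a$ the group. Divide time into $g$ equal consecutive periods.

In instance 0, type $(a,l)$ has angle $l\pi/2+\pi\mathbf 1\{t\text{ lies in period }a\}$. In instance 1, add
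$$
\omega_a(t)=\frac\pi N\,\#\{s\in[t]:s\equiv aL\pmod{gL}\},\qquad N=\frac{T}{gL}.
$$
Then $\omega_a(1)=0$, $\omega_a(T)=\pi$ and $|\omega_a(t)-\pi t/T|\le\pi/N$.

At most three groups move in any $L$ consecutive snapshots. The second moment matrix is always $\operatorname{diag}(1/2,1/8,1/8)$. Both instances are therefore admissible.

For a node of type $(a,l)$, let
$$x_i=\big(1,\ \mathbf e_a\cos(l\pi/2),\ \mathbf e_a\sin(l\pi/2)\big)\in\mathbb R^{2g+1},$$
where $\mathbf e_a$ is a standard basis vector of $\mathbb R^g$. In each instance, $Z_i^{(t)}=M_tx_i$ for some matrices $M_t$. Thus $P_{ij}^{(t)}=x_i^\top(\rho M_t^\top Z_j^{(t)})$. This is the factorisation required by Ceccherini et al. [2025], with the attribute nodes mapped to zero. It bounds the unfolded rank by $2g+1$.

In instance 0, the entry of $(\rho^2nT)^{-1}\sum_t(P^{(t)})^2$ for types $(a,l)$ and $(a',l')$ is
$$
\frac14+\frac1{32}\Theta_{aa'}\cos\frac{(l-l')\pi}{2},\qquad
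\Theta=\frac4gI+\Big(1-\frac4g\Big)\mathbf 1\mathbf 1^\top\succ0.
$$
This fixed $4g\times4g$ array has rank $2g+1$. The corresponding $n\times n$ matrix therefore has $2g+1$ eigenvalues of order $n$. In instance 1 its entries change by $O(1/N)=o(1)$, so Weyl's inequality gives the same conclusion. This proves part 1.

Edge probabilities in the two instances differ by at most $C\rho/N$, and the attributes have the same law. The divergence between the instances is at most
$$
CTn^2\rho/N^2=O(n^2\rho L^2/T)=o(1).
$$
By Pinsker's inequality, their total variation distance tends to zero.

Take $i$ of type $(2,0)$ and $j$ of type $(2,2)$. In instance 0, $Z_i^{(1)}=Z_i^{(T)}$ and $\|Z_i^{(1)}-Z_j^{(T)}\|=1$. In instance 1, the roles of $Z_i^{(T)}$ and $Z_j^{(T)}$ are reversed. So $1$-stability requires opposite strict inequalities between $\operatorname{dist}(\hat Y_i^{(1)},\hat Y_i^{(T)})$ and $\operatorname{dist}(\hat Y_i^{(1)},\hat Y_j^{(T)})$ in the two instances. The two success probabilities sum to at most $1+o(1)$, which proves part 2. ∎
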